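\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\title{The Sample--Communication Tradeoff for\\ Testing Independence of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study independence testing for a distribution on $[n]\times[m]$, $n\ge m$. Diakonikolas and Kane proved that $\Theta(\max(\sqrt{nm}/\eps^2,n^{2/3}m^{1/3}/\eps^{4/3}))$ samples are necessary and sufficient. We show that their theorem is the endpoint of a tradeoff between samples and communication. Suppose that the two coordinates of $t$ samples are held by two parties who exchange $B$ bits. We prove that, with any number of rounds,
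\[
B=\widetilde\Omega\left(\frac{n^2m}{t^2\eps^4}+\frac{nm}{t\eps^4}+\frac{\sqrt m}{\eps}+\frac1{\eps^2}\right).
\]
For $B\approx t$, the first two terms are the two terms of the Diakonikolas--Kane bound.

Our bound is tight up to logarithmic factors for every $\eps$ when $t\le n\sqrt m/\eps^2$, and for every $t$ when $\eps$ is constant. In particular, the protocol of Andoni, Malkin and Nosatzki is near-optimal along its entire tradeoff; their lower bound was $\Omega(\sqrt m)$, for one-way protocols. For one-way protocols we determine the tradeoff in all parameters, up to logarithmic factors. The main tool is an elementary bound on the Fisher information of the transcript of an interactive protocol.
\end{abstract}

\section{Introduction}

\subsection{Background}

An independence tester receives samples from a distribution $p$ on $[n]\times[m]$, where $n\ge m\ge2$. It must decide whether $p$ is a product distribution or is $\eps$-far in $\ell_1$ distance from all product distributions. After the work of \cite{BFF01,LRR11}, Diakonikolas and Kane \cite{DK16} showed that the sample complexity is $\Theta(t_0)$, where
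\[
t_0=\max\bigl(\sqrt{nm}/\eps^2,\ n^{2/3}m^{1/3}/\eps^{4/3}\bigr).
\]
Their theorem has since been extended to high confidence \cite{DGK21}, privacy \cite{ADKR19}, conditional independence \cite{CDKS18}, mutual information \cite{SST25}, and testing with predictions \cite{AAS26}.

All of these testers see both coordinates of every sample. Often the two attributes are recorded in different places, and one must also ask how much of the data has to be brought together. For known distributions this question goes back to Ahlswede and Csisz\'ar \cite{AC86}, and for correlated bits and Gaussians it is studied in \cite{HLPS19,ST21}. It differs from the models of \cite{DGKR19,ACF21}, where each player holds whole samples.

The closest earlier work is by Andoni, Malkin and Nosatzki \cite{AMN19}, who introduced the two-party problem for arbitrary unknown $p$. For constant $\eps$ and $t\ge Ct_0$ samples, they gave a protocol that communicates $\widetilde O(n^2m/t^2+nm/t+\sqrt m)$ bits. They proved that one-way protocols need $\Omega(\sqrt m)$ bits, and left the tightness of the rest of the tradeoff open. To our knowledge, it has remained open. We resolve it, for protocols with any number of rounds.

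\subsection{Notation}

We write $N=nm$ and $L=\log_2n$. The marginals of $p$ are $p_1,p_2$, and $u$ is the uniform distribution. We call $\{x\}\times[m]$ a row and $[n]\times\{y\}$ a column. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. A tilde hides factors polylogarithmic in $n/\eps$.

\begin{definition}
Let $(X_j,Y_j)$, $j\in[t]$, be independent samples from $p$. Alice holds $X=(X_j)$, Bob holds $Y=(Y_j)$, and they have public and private coins. A \emph{$(t,B)$-tester} is a protocol with at most $B$ bits of communication whose last bit is the answer. With probability at least $2/3$, it must answer YES if $p$ is a product distribution, and NO if $p$ is $\eps$-far from all product distributions. It is \emph{one-way} if one party sends a single message and the other then sends only the answer.
\end{definition}

Fix the coins, and fix the values of any subset of the samples. What remains is a deterministic protocol on the other samples, and its transcripts partition the inputs into at most $2^B$ rectangles. We use this observation repeatedly.

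\subsection{Our Contributions}

Our main result strengthens Theorem 3.1 of \cite{DK16}, which is its first assertion.

\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ such that the following holds for all $n\ge m\ge2$ and $0<\eps\le\eps_0$. Every $(t,B)$-tester has $t\ge ct_0$, and moreover:
\begin{enumerate}
\item[(a)] $\displaystyle B\ge\frac{c}{\log^2n}\left(\frac{n^2m}{t^2\eps^4}+\frac{nm}{t\eps^4}\right)$.
\item[(b)] $B\ge c\,(\sqrt m/\eps+1/\eps^2)$, however large $t$ is.
\item[(c)] If the tester is one-way, in either direction, then $B\ge c\sqrt m/\eps^2$.
\end{enumerate}
\end{theorem}

For example, let $\eps$ be constant. If $n=m$ and $t=\Theta(n)$, the lower bound rises from $\Omega(\sqrt n)$ for one-way protocols to $\widetilde\Omega(n)$ for all protocols. If $m=2$ and $t=\Theta(n^{2/3})$, it rises from a constant to $\widetilde\Omega(n^{2/3})$. In general, a sample-optimal tester must communicate $\widetilde\Omega(t_0)$ bits, which is essentially the cost of sending all the data.

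To compare with upper bounds, put
\[
\beta(t)=\frac{n^2m}{t^2\eps^4}+\frac{nm}{t\eps^4}+\frac{\sqrt m}{\eps^2}.
\]

\begin{theorem}\label{thm:upper}
For $0<\eps\le1$ and $t\ge t_0$, there is a one-way tester that uses $O(t)$ samples and $O(\beta(t)\log(n/\eps))$ bits.
\end{theorem}

For constant $\eps$, this tradeoff is that of \cite{AMN19}. We prove Theorem~\ref{thm:upper} so that the dependence on $\eps$ can be matched as well. The two theorems give the following.

\begin{corollary}
Let $\eps\le\eps_0$ and $t\ge Ct_0$, for a large constant $C$. The optimal communication with $t$ samples is $\widetilde\Theta(\beta(t))$ in each of these cases:
\begin{enumerate}
\item[(i)] arbitrary protocols, when $t\le n\sqrt m/\eps^2$;
\item[(ii)] arbitrary protocols and all $t$, when $\eps$ or $m$ is constant;
\item[(iii)] one-way protocols, for all $n,m,\eps,t$.
\end{enumerate}
\end{corollary}

Case (i) is the whole range in which more samples reduce $\beta(t)$ by more than a constant factor. Apart from logarithms, one gap remains. For multi-round protocols with $t>n\sqrt m/\eps^2$, our bounds may differ by a factor of up to $\min(1/\eps,\sqrt m)$.

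\subsection{Prior Techniques and Overview of our Approach}

The lower bound of \cite{DK16} perturbs a product distribution at random and shows that the samples carry little information about whether this was done. Once $t\gg t_0$, the samples carry a great deal of information. The task is then to show that little of it reaches the transcript. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19} do this for independent copies of a correlated pair. Their tensorization argument does not apply directly here, because averaging over the perturbation makes the samples dependent. For a fixed perturbation, $\widetilde O(1/\eps^2)$ bits suffice.

We keep hard instances of the kind used in \cite{DK16}, but increase the size $\theta$ of the perturbation continuously. An integration by parts writes the derivative of the acceptance probability as the correlation between the answer and a sum over \emph{pairs} of samples. We then reveal a random half of the samples. This turns the sum over pairs into a sum $\sum_jh(X_j,Y_j)$ over the other half.

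Our basic inequality, Lemma~\ref{lem:basic}, says that $B$ bits explain only $O(\eta B)$ of the variance of such a sum. Here $\eta$ is the largest \emph{mean} of $h^2$ over a row or a column. It is essential to have a mean and not a maximum, since our $h$ is typically sparse. The proof combines two known ideas. One is to condition on Alice's and Bob's inputs in opposite orders, as in \cite{HLPS19}. The other is a Hellinger-distance argument in the spirit of the set disjointness bound of \cite{BJKS04}. We also follow \cite{HLPS19} in using common randomness to move to a product distribution.

When $t$ is unbounded, revealing half the samples gives away too much, so we bound the sum over pairs directly. We use a level-two inequality, in the tradition of \cite{GKK07}. We also need the bound on each rectangle in only one direction, as in Razborov's proof for disjointness \cite{Raz92}.

\subsection{Organization}

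Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The level-two inequality is proved in Appendix~\ref{app}.

\section{A One-Way Tester}\label{sec:upper}

As in \cite{AMN19}, each party flattens its own coordinate, and Alice reports the samples in a random set of rows. The distance from independence may sit on few rows, so we sample rows at several rates. This is Levin's work-investment strategy, also used in \cite{DK16} to test collections. The statistic is the $\ell_2$ statistic of \cite{CDVV14}.

\begin{fact}[{\cite[Lemma 2.6]{DK16}}]\label{fact:split}
Draw $\Poi(k)$ samples from a distribution. Split each element into $1+a$ equally likely copies, where $a$ is the number of times it was drawn. The resulting distribution has expected squared $\ell_2$-norm at most $1/k$.
\end{fact}

Let $C$ be a large constant, and set
\[
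k=\min(t,n),\qquad t_*=\frac{n\sqrt{m/k}}{\eps^2},\qquad \rho=\max\Bigl(\frac{t_*^2}{t^2},\frac1n\Bigr),\qquad I=\Bigl\lfloor\log_2\frac{10^6n}{k\eps^2}\Bigr\rfloor .
\]
The assumption $t\ge t_0$ gives $t\ge t_*$, so $\rho\le1$. For $0\le i\le I$, set
\[
\rho_i=\min(1,C2^{5i/4}\rho),\qquad s_i=\frac{C^32^{-11i/16}t_*}{\sqrt{\rho_i}},\qquad \nu_i=s_i\sqrt{\frac{\rho_i}{km}}=\frac{C^32^{-11i/16}n}{k\eps^2}.
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm} Test-Independence-One-Way

All Poisson sample sizes are public, and each step uses fresh samples.
\begin{enumerate}
\item Alice splits the rows using $\Poi(k)$ samples, and Bob splits the columns using $\Poi(m)$ samples. From now on $p$ is the split distribution, and $q=p_1\times p_2$.
\item For $i=0,\dots,I$:
\begin{enumerate}
\item Alice puts each row in a set $R$ independently with probability $\rho_i$.
\item The parties form $\Poi(s_i)$ samples from $p$ and $\Poi(s_i)$ samples from $q$. A sample from $q$ pairs Alice's half of one sample with Bob's half of another.
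\item Alice sends the index and row of each of these samples whose row lies in $R$.
\item Bob forms the two histograms $A,A'$ of the reported samples and computes
$Z_i=\sum_{x,y}\bigl((A_{xy}-A'_{xy})^2-A_{xy}-A'_{xy}\bigr)$.
\end{enumerate}
\item Bob answers NO if $Z_i>C2^{i/16}\nu_i$ for some $i$, and YES otherwise.
\end{enumerate}}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Splitting does not change $\|p-p_1\times p_2\|_1$. By Fact~\ref{fact:split} and Markov's inequality, with probability at least $0.96$ there are at most $101n$ rows and $101m$ columns, and $\|p_1\|_2^2\le100/k$ and $\|p_2\|_2^2\le100/m$. Condition on this event. In the proof of correctness, implied constants do not depend on $C$.

Let $p_R,q_R$ be the restrictions of $p,q$ to the rows in $R$. Put $M=s_i^2\|p_R-q_R\|_2^2$ and $v=s_i^2\|q_R\|_2^2$, so that $\E v\lesssim\nu_i^2$. A cell with Poisson means $\lambda,\lambda'$ contributes to $Z_i$ a term with mean $(\lambda-\lambda')^2$ and variance $2(\lambda+\lambda')^2+4(\lambda+\lambda')(\lambda-\lambda')^2$. Since $\lambda+\lambda'\le2\lambda'+|\lambda-\lambda'|$,
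\begin{equation}\label{eq:var}
\E[Z_i\mid R]=M,\qquad \mathrm{Var}(Z_i\mid R)\lesssim v+M+\sqrt v\,M+M^{3/2}.
\end{equation}
If $p=q$, then $M=0$ and $\E Z_i^2\lesssim\nu_i^2$. So Bob answers NO with probability $O(\sum_iC^{-2}2^{-i/8})$, which is at most $0.01$.

Now suppose $\|p-q\|_1\ge\eps$, and let $d_x=\sum_y|p(x,y)-q(x,y)|$. Since $d_x\le2p_1(x)$, we have $\sum_xd_x^2\le400/k$. Hence the rows with $d_x>1600/(k\eps)$ contribute at most $\eps/4$ to $\sum_xd_x$. So do the rows with $d_x<\eps/(404n)$. Let $n_i$ count the rows with $2^i\le404nd_x/\eps<2^{i+1}$. It follows that $\sum_{i\le I}2^in_i\ge101n$, so $n_i\ge2^{-5i/4}n$ for some $i\le I$.

For this $i$, either $\rho_i=1$ or $\rho_in_i\ge C$. So with probability at least $0.98$, the set $R$ contains at least $\rho_in_i/2$ of these rows and $v\lesssim\nu_i^2$. In that case, Cauchy--Schwarz in each row gives
\[
M\gtrsim s_i^2\rho_in_i\cdot\frac{4^i\eps^2}{n^2m}\ge\nu_i^2\,2^{3i/4}\,\frac{k\eps^2}{n}=C^32^{i/16}\nu_i .
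\]
Also $\nu_i\gtrsim C^3$, because $i\le I$. By (\ref{eq:var}) and Chebyshev's inequality, $Z_i\ge M/2>C2^{i/16}\nu_i$ with probability at least $0.99$.

It remains to count resources. The expected number of samples is $O(k+m+t_*/\sqrt\rho)=O(t)$. It is also polynomial in $n/\eps$, so each report takes $O(\log(n/\eps))$ bits. The expected number of reports is
\[
2\sum_is_i\rho_i=O\Bigl(t_*\sqrt\rho\sum_i2^{-i/16}\Bigr)=O\bigl(t_*^2/t+t_*/\sqrt n\bigr).
\]
Here $t_*^2/t=n^2m/(kt\eps^4)\le\beta(t)$. The term $t_*/\sqrt n$ equals $\sqrt m/\eps^2$ if $t\ge n$, and is at most $t_*^2/t$ otherwise. The parties abort if either count exceeds $100$ times its expectation, which adds at most $0.02$ to the error.
\end{proof}

\section{Sample--Communication Lower Bounds}\label{sec:lower}

\subsection{The Basic Inequality}

For a real table $h$, let $\eta(h)$ be the largest average of $h^2$ over a single row or a single column.

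\begin{lemma}\label{lem:basic}
Let $(X_j,Y_j)$, $j\in[s]$, be independent and uniform on a finite set $\mathcal X\times\mathcal Y$. Let $\Pi$ be the transcript of a deterministic protocol with at most $B$ bits. If every row and every column of $h$ has mean zero, then
\[
\E\Bigl[\Bigl(\E\Bigl[\sum_jh(X_j,Y_j)\Bigm|\Pi\Bigr]\Bigr)^2\Bigr]\le38\,\eta(h)\,B .
\]
\end{lemma}

The left side is the Fisher information of $\Pi$ at $\theta=0$, when the samples have density $1+\theta h$.

\begin{proof}
Write $h_j=h(X_j,Y_j)$, $S=\sum_jh_j$, $Q=\E[S\mid\Pi]$ and $\eta=\eta(h)$.

\emph{Step 1: reduction to one sample.} Given $\Pi$, the strings $X$ and $Y$ are independent. Let $W_j=(\Pi,X_{<j},Y_{>j})$, and define
\[
P_j=\E[h_j\mid W_j,X_j],\quad P_j'=\E[h_j\mid W_j,Y_j],\quad P_j''=\E[h_j\mid W_j],\quad D_j=h_j-P_j-P_j'+P_j''.
\]
By conditional independence,
\[
\E[D_j\mid\Pi,X_{<j},Y]=0\qquad\text{and}\qquad\E[D_j\mid\Pi,X,Y_{>j}]=0 .
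\]
For $i<j$, both $h_i$ and $D_i$ are functions of $(\Pi,X_{<j},Y)$. For $i>j$, they are functions of $(\Pi,X,Y_{>j})$. Each of $Q,P_j,P_j',P_j''$ is also of one of these two kinds. So $D_j$ is orthogonal to all of these variables, and $\E[SD_j]=\E D_j^2$.

Expanding $\E(S-Q-\sum_jD_j)^2\ge0$ and using $\E S^2=\sum_j\E h_j^2$, we obtain
\begin{equation}\label{eq:bessel}
\E Q^2\le\sum_j\bigl(\E h_j^2-\E D_j^2\bigr)=\sum_j\E\bigl[P_j^2+P_j'^2-P_j''^2\bigr]\le\sum_j\E\bigl[P_j^2+P_j'^2\bigr].
\end{equation}
The equality holds because $D_j$, $P_j-P_j''$, $P_j'-P_j''$ and $P_j''$ are orthogonal.

\emph{Step 2: one sample.} Fix $j$. Given $W_j$, the variables $X_j$ and $Y_j$ are independent. Let $f$ and $g$ be their conditional densities with respect to the uniform distributions. Since $(X_j,Y_j)$ is uniform,
\[
\E[f(x)g(y)]=\E f(x)=\E g(y)=1\qquad\text{for all }x,y.
\]
Put $a(x)=\E(\sqrt{f(x)}-1)^2$ and $b(y)=\E(\sqrt{g(y)}-1)^2$, and let $a_j,b_j$ be their averages over $x$ and $y$.

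We have $\E[\sqrt{f(x)}-1]=-a(x)/2$, and similarly for $g$. Also, the expected product of $\sqrt{f(x)}-1$ and $\sqrt{g(y)}-1$ is at least $-(a(x)+b(y))/2$. Thus $\E\sqrt{f(x)g(y)}\ge1-a(x)-b(y)$, that is,
\begin{equation}\label{eq:cut}
\E\bigl(\sqrt{f(x)g(y)}-1\bigr)^2\le2\bigl(a(x)+b(y)\bigr).
\end{equation}

Let $H=\avg_y(\sqrt{g(y)}-1)^2$, so that $H\le2$ and $\E H=b_j$. The rows of $h$ have mean zero. By Cauchy--Schwarz, on the event $X_j=x$,
\[
P_j^2=\Bigl(\avg_yh(x,y)(g(y)-1)\Bigr)^2\le2H\avg_yh(x,y)^2(g(y)+1).
\]
Therefore
\[
\E P_j^2\le2\avg_{x,y}h(x,y)^2\,\E[Hf(x)g(y)]+2\eta b_j .
\]
By $z^2\le2+2(z-1)^2$ and (\ref{eq:cut}), we have $\E[Hf(x)g(y)]\le2b_j+8a(x)+8b(y)$. Each term on the right depends on at most one of $x,y$. We may therefore average $h^2$ over the other variable first, which gives $\E P_j^2\le\eta(16a_j+22b_j)$. Adding the symmetric bound,
\begin{equation}\label{eq:one}
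\E[P_j^2+P_j'^2]\le38\eta\,(a_j+b_j).
\end{equation}

\emph{Step 3: summation.} For any density $f$ we have $\avg(\sqrt f-1)^2\le\avg f\ln f$. Hence $a_j\le I(X_j:\Pi\mid X_{<j})$ and $b_j\le I(Y_j:\Pi\mid Y_{>j})$. As $X$ and $Y$ are independent,
\[
\sum_j(a_j+b_j)\le I(X:\Pi)+I(Y:\Pi)\le I(X,Y:\Pi)\le B.
\]
Together with (\ref{eq:bessel}) and (\ref{eq:one}), this proves the lemma.
\end{proof}

\subsection{Random Perturbations}

From now on, fix a $(t,B)$-tester. Let $\sigma_{xy}$ be independent and uniform on $[-1,1]$, and let $\tau_{xy}=(1-\sigma_{xy}^2)/2\in[0,1/2]$. For smooth $F$, integration by parts in each coordinate gives
\begin{equation}\label{eq:stein}
\frac{d}{d\theta}\E F(\theta\sigma)=\sum_c\E[\sigma_c\,\partial_cF(\theta\sigma)]=\theta\sum_c\E[\tau_c\,\partial_c^2F(\theta\sigma)],
\end{equation}
where $c$ ranges over the cells of $[n]\times[m]$.

For $a,x\in[n]$, let $e_a(x)=\one(x=a)-1/n$. We use the same notation on $[m]$, with $1/m$ in place of $1/n$. Expanding the product shows that, whenever $|w|\le1$,
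\begin{equation}\label{eq:kernel}
\Bigl|\sum_aw(a)e_a(x)e_a(x')\Bigr|\le\one(x=x')+3/n .
\end{equation}

The \emph{contrast} of a table $M$ on the block $\{x,x'\}\times\{y,y'\}$ is $M_{xy}-M_{xy'}-M_{x'y}+M_{x'y'}$.

\begin{claim}\label{cl:far}
Let $p$ be a distribution depending on $\sigma$, and fix $\Omega(N)$ disjoint blocks. Suppose that the two rows of each block have equal mass under $p$. Suppose also that, on each block, the contrast of $p$ is $\Omega(\theta/N)$ times that of $\sigma$. Then with probability at least $0.98$, $p$ is $\Omega(\theta)$-far from all product distributions.
\end{claim}

\begin{proof}
A contrast of $\sigma$ has density at most $1/2$, so its absolute value is below $0.01$ with probability at most $0.01$. By Markov's inequality, with probability at least $0.98$ this happens for at most half of the blocks. The table $p_1\times p_2$ has contrast zero on each block, so $\|p-p_1\times p_2\|_1=\Omega(\theta)$. Finally, if $p$ is within $\gamma$ of some product distribution, then its marginals are within $\gamma$ of the two factors. This gives $\|p-p_1\times p_2\|_1\le3\gamma$.
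\end{proof}

We let $\theta$ run from $0$ to $\theta_*=C_1\eps$. The constant $C_1$ is large enough that Claim~\ref{cl:far} gives distance $\eps$ at $\theta_*$ in both constructions below. We take $\eps_0=1/(8C_1)$, so that $\theta\le1/8$.

\subsection{The $\widetilde\Omega(nm/(t\eps^4))$ Lower Bound}\label{sec:first}

For a cell $c=(a,b)$, let $\phi_c(x,y)=e_a(x)e_b(y)$. The matrix $\mathsf P=(\phi_c(c'))_{c,c'}$ is the orthogonal projection onto tables with zero row and column means. The first hard instance is
\[
p=\frac1N\Bigl(1+\theta\sum_c\sigma_c\phi_c\Bigr)=\frac{1+\theta\,\mathsf P\sigma}{N}.
\]
It has uniform marginals. It satisfies $p\ge u/2$, because $|\mathsf P\sigma|\le4$. Let $G(\theta)$ be the probability of YES, averaged over $\sigma$. The projection $\mathsf P$ preserves contrasts, so Claim~\ref{cl:far} gives
\begin{equation}\label{eq:gap}
G(0)-G(\theta_*)\ge1/4 .
\end{equation}

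For independent uniform cells $\omega_j=(X_j,Y_j)$, $j\in[s]$, define
\[
K(\omega,\omega')=\sum_c\tau_c\phi_c(\omega)\phi_c(\omega'),\qquad S=\sum_{j\ne l}K(\omega_j,\omega_l).
\]
Let $\Phi$ be the supremum of $\E|\E[S\mid\Pi]|$ over all $s\le t$, all fixed $\tau\in[0,1/2]^N$, and all deterministic $B$-bit protocols $\Pi$. If the tester is one-way, we take the supremum over one-way protocols only.

\begin{lemma}\label{lem:phi}
$\Phi\gtrsim1/\eps^2$.
\end{lemma}

\begin{proof}
Let $\psi$ be the indicator of YES. Let $F(z)$ be its expectation when the samples come from $p=(1+\sum_cz_c\phi_c)/N$. Differentiating the product of $t$ copies of $p$ twice gives
\[
\partial_c^2F=\sum_{j\ne l}\E[\psi\,\phi_c(\omega_j)\phi_c(\omega_l)],
\]
where in the term $(j,l)$ the samples $\omega_j,\omega_l$ come from $u$ and the others come from $p$.

Generate the samples from $p$ as follows. Declare each index \emph{free} with probability $1/2$. Draw the free samples from $u$, and the others from the distribution $2p-u$. Two given indices are both free with probability $1/4$. So (\ref{eq:stein}) becomes
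\[
G'(\theta)=4\theta\,\E\Bigl[\psi\sum_{j\ne l\text{ free}}K(\omega_j,\omega_l)\Bigr].
\]
Condition on $\sigma$, the coins, the set of free indices, and the samples that are not free. Then $\psi$ is determined by the transcript of a deterministic protocol on uniform samples. Hence $|G'(\theta)|\le4\theta\Phi$, and (\ref{eq:gap}) gives $2\theta_*^2\Phi\ge1/4$.
\end{proof}

The matrix of $K$ is $\mathsf P\,\mathrm{diag}(\tau)\,\mathsf P$, so $\E K(\omega_1,\omega_2)^2\le1/N$. Terms of $S$ for different unordered pairs are orthogonal, so $\Phi\lesssim t/\sqrt N$. This recovers the first bound of \cite{DK16}:
\begin{equation}\label{eq:dk1}
t\gtrsim\sqrt N/\eps^2 .
\end{equation}
The next lemma takes the communication into account.

\begin{lemma}\label{lem:finite}
If $t>n/400$, then $\Phi\lesssim L\sqrt{Bt/N}$.
\end{lemma}

\begin{proof}
Split $[s]$ into sets $U,V$ by fair coins. Then $S$ is the average over splits of $4\sum_{l\in V}h(\omega_l)$, where $h=\sum_{j\in U}K(\omega_j,\cdot)$. The table $h$ has zero row and column means. Fix the split, condition on the samples in $U$, and apply Lemma~\ref{lem:basic} to those in $V$. This gives $\E|\E[S\mid\Pi]|\lesssim\sqrt{B\,\E\eta(h)}$.

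Let $T$ be the table of counts of the samples in $U$. Then $h=\mathsf P\,\mathrm{diag}(\tau)\,\mathsf P(T-\E T)$. Applying $\mathsf P$ at most doubles the largest $\ell_2$-norm of a row, and likewise for columns. So it suffices to bound these norms for $T-\E T$.

A row of $T-\E T$ is a sum of independent centered vectors of norm at most $1$. Their total second moment is at most $v=t/n$. By Bernstein's inequality in Hilbert space \cite{Pin94}, the norm of such a sum exceeds $z$ with probability at most $2\exp(-z^2/(2v+2z/3))$. So the expected maximum of the squared norm over the $n$ rows is $O(Lt/n+L^2)$. For the columns it is $O(Lt/m+L^2)$. Dividing by $m$ and $n$ respectively,
\[
\E\eta(h)\lesssim Lt/N+L^2/m\lesssim L^2t/N.\qedhere
\]
\end{proof}

Lemmas~\ref{lem:phi} and~\ref{lem:finite} give $B\gtrsim N/(t\eps^4L^2)$ for $t>n/400$. In this range $n^2m/t^2\lesssim N/t$, so part (a) of Theorem~\ref{thm:lower} follows. Also $t^3\gtrsim n^2m/\eps^4$ by (\ref{eq:dk1}), so $t\gtrsim t_0$.

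\subsection{The $\widetilde\Omega(n^2m/(t^2\eps^4))$ Lower Bound}

Now let $t\le n/400$ and $\rho=t/n$. Following \cite{DK16}, we hide the perturbed rows among heavier unperturbed ones.

Rows $1,\dots,t$ are \emph{heavy}. Each other row is heavy with probability $\rho$ and \emph{light} otherwise, independently of everything else. Let $\mathcal H$ be the set of heavy rows. Define
\[
z_x(y)=\rho\Bigl(1+\theta\sum_b\sigma_{xb}e_b(y)\Bigr)\in[0,1],\qquad
\mu(x,y)=\begin{cases}1/(tm)&\text{if $x$ is heavy,}\\ z_x(y)/(tm)&\text{if $x$ is light.}\end{cases}
\]
Heavy rows have mass $1/t$, light rows have mass $1/n$, and $\|\mu\|_1\ge1$.

Draw a Poisson process with intensity $8t\mu$, and put its points in random order. Give the first $t$ points to the tester, and answer YES if there are fewer than $t$. When there are enough points, the tester sees $t$ independent samples from $\mu/\|\mu\|_1$. Let $G(\theta)$ be the overall probability of YES.

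At $\theta=0$, $\mu$ is a product measure, so $G(0)\ge2/3$. Since $\E|\mathcal H|\le2t$, with probability at least $0.99$ we have $|\mathcal H|\le200t$. In that case $\|\mu\|_1\le201$ and at least $n/2$ rows are light, so Claim~\ref{cl:far} applies to blocks in the light rows. There are fewer than $t$ points with probability at most $0.05$. Thus $G(\theta_*)\le1/3+0.08$, and (\ref{eq:gap}) holds again.

The derivative of $G$ naturally involves pairs of samples in light rows. The next lemma moves it to the heavy rows, where the samples are exactly uniform. Let $I_x$ be the set of indices of the points in row $x$, and let $K_x(y,y')=\sum_b\tau_{xb}e_b(y)e_b(y')$.

\begin{lemma}\label{lem:move}
Let $\psi$ be the indicator of YES. Then $G'(\theta)=\theta\rho(1-\rho)e^{8-8\rho}\,\E[\psi S']$, where
\[
S'=\sum_{x\in\mathcal H,\ x>t}\ \ \sum_{j\ne l\in I_x}K_x(Y_j,Y_l)\prod_{i\in I_x\setminus\{j,l\}}z_x(Y_i).
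\]
\end{lemma}

\begin{proof}
Let $T$ be the table of counts, and let $\bar\psi(T)=\E[\psi\mid T]$. The derivative of $\E\bar\psi(T)$ with respect to the intensity of a cell $c$ is $\E[\bar\psi(T+\one_c)-\bar\psi(T)]$. If $x$ is light, the parameter $\theta\sigma_{xb}$ moves the intensities of row $x$ in the direction $(8\rho/m)e_b$, whose entries sum to zero. So (\ref{eq:stein}) gives
\[
G'(\theta)=\theta\rho^2\sum_{x>t}\E\Bigl[\one(x\text{ light})\Bigl(\frac8m\Bigr)^2\sum_{y,y'}K_x(y,y')\,\bar\psi(T+\one_{xy}+\one_{xy'})\Bigr].
\]
Given $\sigma$, the rows are independent. The likelihood ratio of the contents of row $x$, light against heavy, is $e^{8-8\rho}\prod_{i\in I_x}z_x(Y_i)$. The prior odds are $(1-\rho)/\rho$. We may therefore replace $\one(x\text{ light})$ by
\[
\one(x\text{ heavy})\,\frac{1-\rho}{\rho}\,e^{8-8\rho}\prod_{i\in I_x}z_x(Y_i).
\]
Each cell of a heavy row has intensity $8/m$. For $J\sim\Poi(\lambda)$ we have $\lambda\E f(J+1)=\E[Jf(J)]$. Applying this identity twice turns the two added points into a sum over ordered pairs of distinct points of the row. This is the stated formula.
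\end{proof}

Split the points in heavy rows into sets $U,V$ by fair coins. For $x\le t$, let $h(x,y)=0$. For $x\in\mathcal H$ with $x>t$, let
\[
h(x,y)=\sum_{j\in I_x\cap U}K_x(Y_j,y)\prod_{i\in(I_x\cap U)\setminus\{j\}}\bigl(2z_x(Y_i)-1\bigr).
\]
Given that $j\in U$ and $l\in V$, any other point $i$ of the row contributes the factor $2z_x(Y_i)-1$ or the factor $1$, with equal probability. The mean of this factor is $z_x(Y_i)$. Hence $S'$ is the average over splits of $4\sum_{l\in V}h(X_l,Y_l)$, and
\begin{equation}\label{eq:deriv}
|G'(\theta)|\lesssim\theta\rho\,\Bigl|\E\Bigl[\psi\sum_{l\in V}h(X_l,Y_l)\Bigr]\Bigr|.
\end{equation}

\begin{lemma}\label{lem:heavy}
The expectation in (\ref{eq:deriv}) is $O\bigl(\min(\sqrt{t/m},\,L\sqrt{B/m})\bigr)$ in absolute value.
\end{lemma}

\begin{proof}
Condition on $\mathcal H$ and $\sigma$. Let $U_{xy}$ count the points of $U$ in the cell $(x,y)$, and let $J_x=\sum_yU_{xy}$. Then $J_x\sim\Poi(4)$ for $x\in\mathcal H$. The size $|V|\sim\Poi(4|\mathcal H|)$ is independent of $h$. Since $|2z_x-1|\le1$, (\ref{eq:kernel}) gives
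\begin{equation}\label{eq:h}
|h(x,y)|\le U_{xy}+3J_x/m,\qquad\text{and so}\qquad\avg_yh(x,y)^2\lesssim J_x^2/m .
\end{equation}
The rows of $h$ have mean zero, so $\sum_{l\in V}h(X_l,Y_l)$ has second moment $O(|\mathcal H|/m)$. Since $\E|\mathcal H|\le2t$, the first bound follows.

For the second bound, write $h=h_0+\bar h$, where $\bar h(y)=\avg_{x\in\mathcal H}h(x,y)$. The rows of $h$ are independent random vectors. They have expectation zero, because $K_x(Y_j,y)$ averages to zero over $Y_j$. By (\ref{eq:h}), $\E\avg_y\bar h(y)^2\lesssim1/(m|\mathcal H|)$. Therefore $\sum_{l\in V}\bar h(Y_l)$ has second moment $O(1/m)$.

The table $h_0$ has zero row and column means on $\mathcal H\times[m]$, and $\eta(h_0)\le4\eta(h)$. Condition further on the coins, the positions of $U$ and $V$ in the ordering, and all points outside $V$. The points of $V$ are then independent and uniform on $\mathcal H\times[m]$. By Lemma~\ref{lem:basic}, the contribution of $h_0$ is $O(\sqrt{B\,\E\eta(h)})$.

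To bound $\eta(h)$, let $J=\max_xJ_x$ and $J'=\max_y\sum_xU_{xy}$. By (\ref{eq:h}),
\[
\eta(h)\lesssim J^2/m+JJ'/|\mathcal H| .
\]
Poisson tail bounds give $\E J^2\lesssim L^2$ and $\E J'^2\lesssim(|\mathcal H|/m+L)^2$. Also $|\mathcal H|\ge t\gtrsim m$ by (\ref{eq:dk1}). Hence $\E\eta(h)\lesssim L^2/m$. Since $B\ge1$, the second bound follows.
\end{proof}

Integrating (\ref{eq:deriv}) and using (\ref{eq:gap}), we get
\[
1\lesssim\eps^2\cdot\frac tn\cdot\min\bigl(\sqrt{t/m},\ L\sqrt{B/m}\bigr).
\]
The first term gives $t^3\gtrsim n^2m/\eps^4$, which together with (\ref{eq:dk1}) shows $t\gtrsim t_0$. The second gives $B\gtrsim n^2m/(t^2\eps^4L^2)$. Since $t\le n$, this completes the proof of part (a).

\subsection{Lower Bounds for an Unlimited Number of Samples}

We return to the instance of Section~\ref{sec:first} and bound $\Phi$ independently of $t$. The following level-two inequality is proved in Appendix~\ref{app}.

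\begin{lemma}\label{lem:two}
Let $X_1,\dots,X_s$ be independent and uniform on $[n]$. Let $\mathcal A$ be an event of probability at least $e^{-\kappa}$, where $\kappa\ge1$. Define $a_{jl}(x)=\E[e_x(X_j)e_x(X_l)\mid\mathcal A]$. Then for all weights $w_{jl}\in[0,1]$,
\[
\sum_{j\ne l}w_{jl}\|a_{jl}\|_1\lesssim\frac{\kappa\|w\|_2}{\sqrt n}+\kappa^2,\qquad\text{where }\|w\|_2^2=\sum_{j\ne l}w_{jl}^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Consider a protocol in the definition of $\Phi$. For a transcript $\pi$, let $\kappa=1+\ln(1/\Pr[\Pi=\pi])$. Both sides of the rectangle of $\pi$ have probability at least $e^{-\kappa}$. Since $\Pr[\kappa>1+B+z]\le e^{-z}$, we have $\E\kappa^2\lesssim B^2$.

Define $a_{jl}$ as in Lemma~\ref{lem:two} for Alice's side of the rectangle, and $b_{jl}$ likewise for Bob's side. Then
\[
Q:=\E[S\mid\Pi]=\sum_{j\ne l}\sum_{x,y}\tau_{xy}\,a_{jl}(x)\,b_{jl}(y).
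\]
Write a superscript minus for the negative part. Since $0\le\tau\le1$,
\begin{equation}\label{eq:neg}
Q^-\le\sum_{j\ne l}\bigl(\|a_{jl}\|_1\|b^-_{jl}\|_1+\|a^-_{jl}\|_1\|b_{jl}\|_1\bigr).
\end{equation}

These negative parts are small. Indeed,
\[
b_{jl}(y)\ge-\bigl(\Pr[Y_j=y\mid\Pi]+\Pr[Y_l=y\mid\Pi]\bigr)/m,
\]
so the weights $w_{jl}=\frac m2\|b^-_{jl}\|_1$ lie in $[0,1]$. Lemma~\ref{lem:two}, applied to Bob, gives
\[
\|w\|_2^2\le\frac m2\sum_{j\ne l}w_{jl}\|b_{jl}\|_1\lesssim\kappa\sqrt m\,\|w\|_2+m\kappa^2 .
\]
Thus $\|w\|_2\lesssim\kappa\sqrt m$. Now apply Lemma~\ref{lem:two} to Alice, with the same weights:
\[
\sum_{j\ne l}\|a_{jl}\|_1\|b^-_{jl}\|_1=\frac2m\sum_{j\ne l}w_{jl}\|a_{jl}\|_1\lesssim\kappa^2\Bigl(\frac1{\sqrt{nm}}+\frac1m\Bigr).
\]
Symmetrically, the other half of (\ref{eq:neg}) is $O(\kappa^2(1/\sqrt{nm}+1/n))$. So $Q^-\lesssim\kappa^2/m$.

Since $\E Q=\E S=0$, we conclude that $\E|Q|=2\E Q^-\lesssim B^2/m$. Hence $\Phi\lesssim B^2/m$, and Lemma~\ref{lem:phi} gives $B\gtrsim\sqrt m/\eps$.

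The bound $B\gtrsim1/\eps^2$ is known from \cite{HLPS19}, and it also follows from Lemma~\ref{lem:basic}. Take $p=(1+\theta h)/4$ on $[2]\times[2]$, with $h(x,y)=(-1)^{x+y}$. This is $\theta/3$-far from all product distributions. With free indices as in Lemma~\ref{lem:phi}, the derivative in $\theta$ of the probability of YES is $2\E[\psi\sum_{j\text{ free}}h(\omega_j)]=O(\sqrt B)$. So $\eps\sqrt B\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Suppose that Alice sends the message $M$. Define $\kappa$ and $a_{jl}$ as above, with $M$ in place of $\Pi$. The transcript is a function of $(M,Y)$, and
\[
\E[S\mid M,Y]=\sum_{j\ne l}\sum_y\Bigl(\sum_x\tau_{xy}a_{jl}(x)\Bigr)e_y(Y_j)e_y(Y_l).
\]
Given $M$, the string $Y$ is uniform, so the terms for different unordered pairs are orthogonal. By (\ref{eq:kernel}), the conditional second moment is $O(\Sigma/m)$, where $\Sigma=\sum_{j\ne l}\|a_{jl}\|_1^2$.

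Cauchy--Schwarz gives $\|a_{jl}\|_1\le1$. We may therefore take $w_{jl}=\|a_{jl}\|_1$ in Lemma~\ref{lem:two}. This yields $\Sigma\lesssim\kappa\sqrt\Sigma+\kappa^2$, so $\Sigma\lesssim\kappa^2$. Hence $\E|\E[S\mid\Pi]|\lesssim B/\sqrt m$.

If Bob sends the message, the same argument gives $O(B/\sqrt n)$. In both cases $\Phi\lesssim B/\sqrt m$, and Lemma~\ref{lem:phi} gives $B\gtrsim\sqrt m/\eps^2$.
\end{proof}

\begin{thebibliography}{DGKR19}

\bibitem[AAS26]{AAS26} M.~Aliakbarpour, A.~Azizi, and R.~Stevens. Optimal prediction-augmented algorithms for testing independence of distributions. arXiv:2603.04635, 2026.

\bibitem[AC86]{AC86} R.~Ahlswede and I.~Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Trans. Inform. Theory}, 1986.

\bibitem[ACF+21]{ACF21} J.~Acharya, C.~L. Canonne, C.~Freitag, Z.~Sun, and H.~Tyagi. Inference under information constraints III: Local privacy constraints. arXiv:2101.07981, 2021.

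\bibitem[ADKR19]{ADKR19} M.~Aliakbarpour, I.~Diakonikolas, D.~Kane, and R.~Rubinfeld. Private testing of distributions via sample permutations. In \emph{NeurIPS}, 2019.

\bibitem[AMN19]{AMN19} A.~Andoni, T.~Malkin, and N.~S. Nosatzki. Two party distribution testing: Communication and security. In \emph{ICALP}, 2019.

\bibitem[BFF+01]{BFF01} T.~Batu, E.~Fischer, L.~Fortnow, R.~Kumar, R.~Rubinfeld, and P.~White. Testing random variables for independence and identity. In \emph{FOCS}, 2001.

\bibitem[BJKS04]{BJKS04} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem[CDKS18]{CDKS18} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Testing conditional independence of discrete distributions. In \emph{STOC}, 2018.

\bibitem[CDVV14]{CDVV14} S.~Chan, I.~Diakonikolas, P.~Valiant, and G.~Valiant. Optimal algorithms for testing closeness of discrete distributions. In \emph{SODA}, 2014.

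\bibitem[DGK+21]{DGK21} I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, J.~Peebles, and E.~Price. Optimal testing of discrete distributions with high probability. In \emph{STOC}, 2021.

\bibitem[DGKR19]{DGKR19} I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, and S.~Rao. Communication and memory efficient testing of discrete distributions. In \emph{COLT}, 2019.

\bibitem[DK16]{DK16} I.~Diakonikolas and D.~M. Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.

\bibitem[GKK+07]{GKK07} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{STOC}, 2007.

\bibitem[HLPS19]{HLPS19} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019.

\bibitem[LRR11]{LRR11} R.~Levi, D.~Ron, and R.~Rubinfeld. Testing properties of collections of distributions. In \emph{ICS}, 2011.

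\bibitem[Pin94]{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.

\bibitem[Raz92]{Raz92} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 1992.

\bibitem[SST25]{SST25} J.~Seyfried, S.~Sen, and M.~Tomamichel. Testing (conditional) mutual information. In \emph{COLT}, 2025.

\bibitem[ST21]{ST21} K.~R. Sahasranand and H.~Tyagi. Communication complexity of distributed high dimensional correlation testing. \emph{IEEE Trans. Inform. Theory}, 2021.

\end{thebibliography}

\appendix

\section{Omitted Proof from Section~\ref{sec:lower}}\label{app}

\subsection{Proof of Lemma~\ref{lem:two}}

We use two standard facts about moments of order $r\ge2$.
\begin{itemize}
\item \emph{Symmetrization.} If the $Z_j$ are independent and centered, and the $\zeta_j$ are independent uniform signs, then $\|\sum_jZ_j\|_{L^r}\le2\|\sum_j\zeta_jZ_j\|_{L^r}$.
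\item \emph{Bonami's inequality.} A polynomial $R$ of degree two in independent uniform signs satisfies $\|R\|_{L^r}\le(r-1)\|R\|_{L^2}$.
\end{itemize}

Let $q=\lceil\kappa\rceil$, and define
\[
k_{jl}=w_{jl}\sum_x\mathrm{sgn}(a_{jl}(x))\,e_x(X_j)e_x(X_l),\qquad W=\sum_{j\ne l}k_{jl}.
\]
The quantity to be bounded is $\E[W\mid\mathcal A]$. By H\"older's inequality, it is at most $\sqrt e\,\|W\|_{L^{2q}}$.

The sum $W$ is the average of $4\sum_{j\in U,\,l\in V}k_{jl}$ over uniformly random splits $[s]=U\sqcup V$. Each $k_{jl}$ has mean zero given $X_j$, and also given $X_l$. For a fixed split, symmetrize first in $j\in U$ and then in $l\in V$. Then apply Bonami's inequality conditionally on $X$. This gives
\[
\|W\|_{L^{2q}}\lesssim q\,\Bigl\|\sum_{j\ne l}k_{jl}^2\Bigr\|_{L^q}^{1/2}.
\]
By (\ref{eq:kernel}), $\sum k_{jl}^2\le2Z+18\|w\|_2^2/n^2$, where $Z=\sum_{j\ne l}w_{jl}^2\one(X_j=X_l)$.

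Expand $\E Z^q$ as a sum over sequences of $q$ pairs, and consider the last pair. There are at most $4q^2$ choices in which both of its indices occur in earlier pairs, and each such choice contributes a factor of at most $1$. For any other choice, the event $X_j=X_l$ has probability $1/n$ and is independent of the earlier events. Together these choices contribute a factor of at most $\|w\|_2^2/n$. Removing the pairs one at a time, we get
\[
\E Z^q\le\bigl(4q^2+\|w\|_2^2/n\bigr)^q .
\]
Hence $\|W\|_{L^{2q}}\lesssim q\,(q+\|w\|_2/\sqrt n)$. Since $q\le2\kappa$, the lemma follows. \qed

\end{document}
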